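# Random tilts in place of the multiplier sign test: a sharp damping threshold for a feasible SQP algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Sohrabi-Haghighat and Ghasemi obtain a feasible descent direction from a tilted quadratic program with equality constraints only. This direction vanishes at stationary points whatever the signs of their multipliers. We ask whether random tilts alone can keep the iterates away from the wrong stationary points, and show that the answer depends on how the step is damped.

Let the first trial stepsize be of order $\theta(\|d\|)$, where $\theta$ satisfies a concavity and regularity condition, and put $\Gamma(r)=r\theta'(r)/\theta(r\theta(r))$. We study an algorithm with one auxiliary variable, one equality constrained subproblem per iteration and no multiplier test. If $\Gamma(r)\to\infty$ as $r\to0$, then almost surely all its accumulation points are KKT points. This assumes $C^2$ data, a compact level set, independent gradients of the nearly active constraints, bounded and uniformly positive definite matrices, and a suitable smooth tilt distribution. If $\Gamma$ stays bounded, the algorithm converges with positive probability to a non-KKT point of a strongly convex quadratic program. For $\theta(r)=\exp\big(-\gamma\sqrt{\log(1/r)\log\log(1/r)}\big)$, the guarantee holds exactly when $\gamma\ge1$.

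For a variant with positive tilts, which gives only approximate complementarity, we also determine the rate of convergence at limits with positive multipliers and a positive definite reduced Hessian.

**Keywords:** *Almost sure convergence, Equality constrained subproblem, Inequality constrained optimization, Random tilt, SQP method.*

## 1. Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{1}$$

with feasible set $X\subseteq\mathbb R^n$. Feasible SQP methods tilt their search direction into the interior of $X$ [6,13,18]. The tilted direction is usually found from inequality constrained quadratic programs. In [16,19], equality constrained subproblems are used instead, and the signs of multiplier estimates decide which constraints to leave.

In [15], the two ideas are combined in the subproblem

$$\begin{array}{ll}\min& z+\tfrac12d^THd\\ \text{s.t.}&\nabla f(x)^Td=z,\\&\nabla g_j(x)^Td=\eta_jz,\quad j\in J,\end{array}\tag{2}$$

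where $J$ is a working set and the tilts $\eta_j$ have a common positive value. A nonzero solution decreases $f$ and all working constraints. However, for almost all tilts the solution is zero as soon as $\nabla f$ lies in the span of the working gradients. The algorithm of [15] examines the multipliers of (2) only when $d$ is exactly zero. Example 5.1 shows that this is insufficient, so that Theorem 3.7 of [15] does not hold as stated.

In [9,10], closely related equal-rate directions are used for multi-task learning; see [2] for a recent treatment of such aggregation rules. In [5], it is observed that the direction of [9] can vanish at points that are not Pareto stationary. Newton's method has a similar weakness at singular Jacobians [1].

We ask the following question. *If the tilts in (2) are drawn at random, can they do the work of the multiplier test?*

The usual avoidance theorems [7,14] do not answer it, because they concern points that are unstable for the noise-free dynamics. The points to be avoided here can be attracting, and the noise vanishes on them. Random tilts also differ from random weights on the gradients [8], which need not give a common descent direction.

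We prove that the answer is yes if the damping function satisfies $\Gamma\to\infty$, and no if $\Gamma$ is bounded. The positive result covers all non-KKT points when one auxiliary variable is added (Theorem 3.7). Without that variable, it covers nondegenerate points along infinite runs (Theorem 3.8). The negative result is Theorem 5.2. To our knowledge, neither the avoidance property nor the threshold was previously known.

The mechanism is as follows. Near a stationary point with multipliers $u$, subproblem (2) divides the projected gradient by $D=1+u^T\eta$. At a wrong stationary point, random tilts occasionally make $D$ nearly zero, with either sign. Without damping, the logarithmic effects of these large steps cancel to leading order, because $\int_0^\infty s^{-2}\log|1-s^2|\,ds=0$. Damping turns the cancellation into repulsion, and $\Gamma$ compares this repulsion with the attraction of the ordinary steps.

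Testing stability through mean logarithmic growth is classical [3], as are the Lyapunov function arguments that we use [4,11,12]. A competition between heavy-tailed jumps and drift also occurs for Lévy processes [17].

Section 2 states the algorithm. Section 3 proves almost sure global convergence, and Section 4 finds the rate. Section 5 contains the counterexamples.

## 2. Description of algorithm

Fix $\varepsilon>0$ and let $J(x)=\{j: g_j(x)\ge-\varepsilon\}$.

A continuous nondecreasing function $\theta:(0,\infty)\to(0,1]$ is called *admissible* if $\ell(\Lambda)=-\log\theta(e^{-\Lambda})$ is $C^2$ for large $\Lambda$ and there satisfies

$$0\le\ell'\le\tfrac1{10},\qquad-\tfrac12\ell'\le\ell''\le0.\tag{3}$$

For small $r=e^{-\Lambda}$, define

$$\Gamma(r)=\frac{r\theta'(r)}{\theta(r\theta(r))}=\ell'(\Lambda)\exp\big(\ell(\Lambda+\ell(\Lambda))-\ell(\Lambda)\big).\tag{4}$$

All statements about $\Gamma$ refer to $r\to0$. Constants are admissible, with $\Gamma=0$. So is $\min\{1,r^\nu\}$ for $0<\nu\le1/10$, with $\Gamma=\nu r^{-\nu^2}$. Between these lies the family

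$$\theta_\gamma(r)=\exp\Big(-\gamma\sqrt{\log(1/r)\,\log\log(1/r)}\Big),\qquad\gamma>0,$$

which we continue as a constant for $r\ge e^{-e}$.

**Algorithm B.**

**Step 0.** Choose $x^0\in X$, $\alpha\in(0,\frac12)$, $\chi\in\{0,1\}$, an admissible $\theta$ and a symmetric positive definite $H_0$. Put $k=0$.

**Step 1.** Draw positive random numbers $\xi^k_1,\dots,\xi^k_{2m}$ and $\zeta_k\in[\frac12,1]$. Put $J_k=J(x^k)$ and

$$\eta^k_j=\xi^k_j+\chi\,\xi^k_{m+j}\,g_j(x^k),\qquad j\in J_k.$$

**Step 2.** Solve (2) with the data $x^k,H_k,J_k,\eta^k$ to obtain $(d^k,z_k)$. If $d^k=0$, stop. Otherwise put $r_k=\sqrt{-z_k}$.

**Step 3.** Let $t_k$ be the largest number $t=2^{-i}\zeta_k\theta(r_k)$, $i=0,1,\dots$, such that

$$x^k+td^k\in X,\qquad f(x^k+td^k)\le f(x^k)+\alpha tz_k.\tag{5}$$

**Step 4.** Put $x^{k+1}=x^k+t_kd^k$, choose $H_{k+1}$, increase $k$ and return to Step 1.

The *lifted algorithm* is Algorithm B applied to the equivalent problem

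$$\min\ f(x)+\tfrac12y^2\quad\text{s.t.}\quad x\in X,\ y\in\mathbb R,\tag{6}$$

with $y_0\ne0$ and matrices of the form $\operatorname{diag}(H_k,1)$.

A point $x\in X$ is *stationary* if $\nabla f(x)+\sum_ju_j\nabla g_j(x)=0$ for some $u$ supported on $J(x)$. Under H 3.2 below, $u$ is unique. A stationary point is *false* if the vector

$$v=\big(u_1,\dots,u_m,\ \chi u_1g_1(x),\dots,\chi u_mg_m(x)\big)\tag{7}$$

has a negative entry.

**Remarks.**

- For $\chi=1$, the stationary points that are not false are exactly the KKT points of (1).
- For $\chi=0$, the tilts are positive, as in [15]. A stationary point that is not false then has $u\ge0$, and $u_j=0$ whenever $g_j(x)<-\varepsilon$. We call it an *$\varepsilon$-KKT point*. Exact complementarity cannot be expected in this case, since the slack of a linear working constraint never decreases.
- No step of the algorithm examines a multiplier.

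## 3. Global convergence of algorithm

The following assumptions remain in force from now on. For the lifted algorithm, they and the notation below refer to problem (6).

**H 3.1.** The functions $f$ and $g_j$ are $C^2$.

**H 3.2.** The set $\Omega=\{x\in X:f(x)\le f(x^0)\}$ is compact. For each $x\in\Omega$, the vectors $\nabla g_j(x)$, $j\in J(x)$, are linearly independent.

**H 3.3.** Each $H_k$ is symmetric, is determined by the draws made before iteration $k$, and has its eigenvalues in a fixed compact subinterval of $(0,\infty)$.

**H 3.4.** All draws are independent, and $\zeta_k$ is uniform on $[\frac12,1]$. The $\xi_i^k$ have a common $C^1$ density $\omega$, positive exactly on $(0,\infty)$, with $\omega(s)+|\omega'(s)|\le Ce^{-(s+1/s)/C}$ for $s>0$.

If $\Omega$ is compact and the active gradients are independent at each of its points, then H 3.2 holds for all small $\varepsilon$. An inverse Gaussian density satisfies H 3.4.

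We write $E_k$ and $\Pr_k$ for expectation and probability given the draws before iteration $k$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The index $k$ is often omitted.

At iteration $k$, let $A=(\nabla g_j(x),\,j\in J_k)$ and

$$N=H^{-1}A(A^TH^{-1}A)^{-1},\qquad u=-N^T\nabla f,\qquad h=H^{-1}(\nabla f+Au),$$

$$p=\|h\|_H,\qquad\kappa=\|N\eta\|_H,\qquad D=1+u^T\eta=1+v^T\xi.$$

Here $u$ is extended by zeros and $v$ is given by (7). By compactness, $N,u,v,p$ are bounded, $\kappa\le C\|\eta\|\le C\|\xi\|$, and $p\asymp\operatorname{dist}(\nabla f,\operatorname{range}A)$. We put $L=\log(1/p)$.

**Lemma 3.1** *If $p>0$, the unique solution of (2) is*

$$d=-\sigma h+zN\eta,\qquad\sigma=\frac D{D^2+p^2\kappa^2},\qquad-z=\|d\|_H^2=r^2=\frac{p^2}{D^2+p^2\kappa^2},\tag{8}$$

*and $r\le C$. If $p=0$, then $d=0$ almost surely.*

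**Proof.** The constraints on the $g_j$ say that $d=zN\eta+d'$ with $A^Td'=0$. The two terms are $H$-orthogonal, and $A^Th=0$. The remaining constraint becomes $h^THd'=zD$.

If $p>0$, the shortest such $d'$ is $zDh/p^2$. The objective is then $z+\frac12z^2(\kappa^2+D^2/p^2)$, whose minimization gives (8). Also $r^2=-\nabla f^Td\le Cr$.

If $p=0$, then $zD=0$. Almost surely $D\ne0$, so $z=0$ and $d=0$. ∎

**Lemma 3.2** *Every positive $t\le c\min_i\{\xi_i,1/\xi_i\}$ satisfies (5). Almost surely, if the run is infinite, then $0<p_k\to0$ and every accumulation point is stationary.*

**Proof.** For $t\le1$, Taylor's formula gives

$$f(x+td)\le f(x)-tr^2+Ct^2r^2,$$

$$g_j(x+td)\le g_j(x)(1-\chi t\xi_{m+j}r^2)-t\xi_jr^2+Ct^2r^2,\qquad j\in J_k.$$

For $j\notin J_k$, we have $g_j(x+td)\le-\varepsilon+Ct$. Since $r\le C$, the first assertion follows.

Let $\Delta_k=f(x^k)-f(x^{k+1})$, with $\Delta_k=0$ after termination. Then $\sum_k\Delta_k\le C$, so

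$$\sum_kE_k\Delta_k<\infty\quad\text{almost surely}.\tag{9}$$

On the event $\xi\in[1,2]^{2m}$, we have $r\ge cp$ and $t\ge c\,\theta(cp)$. Hence $E_k\Delta_k\ge cp^2\theta(cp)$, and (9) gives $p_k\to0$.

Near an accumulation point $x^*$, we have $J_k\subseteq J(x^*)$. The vectors $u^k$ are bounded and $\nabla f+Au^k=Hh\to0$, so $x^*$ is stationary. ∎

**Lemma 3.3** *If $\Gamma\to\infty$, then $\ell(\Lambda)\ge(1-o(1))\sqrt{\Lambda\log\Lambda}$. The function $\theta_\gamma$ is admissible, with $\Gamma\to\infty$ for $\gamma\ge1$ and $\Gamma\to0$ for $\gamma<1$.*

**Proof.** If $\Gamma\to\infty$, then (4) forces $\ell\to\infty$. By concavity, $1\le\Gamma\le\ell'e^{\ell\ell'}$ for large $\Lambda$. Thus $\ell\ell'e^{\ell\ell'}\ge\ell$, and so $\ell\ell'\ge(1-o(1))\log\ell$. Integration gives $\ell^2/(2\log\ell)\ge(1-o(1))\Lambda$. In particular $\log\ell\ge\frac12\log\Lambda$ eventually, and the first assertion follows.

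For $\ell=\gamma\sqrt{\Lambda\log\Lambda}$, we have $\ell'\to0$, $\ell''\sim-\ell'/(2\Lambda)$, $\ell^2\ell''\to0$ and $\ell\ell'=\frac12\gamma^2(1+\log\Lambda)$. Hence (3) holds, and Taylor's formula in (4) gives

$$\Gamma\asymp\Lambda^{(\gamma^2-1)/2}\sqrt{\log\Lambda}.\qquad∎$$

Given a false point $x^*\in\Omega$, an open ball $U$ centred at it and a number $\bar p>0$, call the index $k$ *local* if $x^k\in U$ and $0<p_k\le\bar p$.

**Lemma 3.4** *Let $x^*\in\Omega$ be false, with multiplier $u^*$, and let $U$ and $\bar p$ be small.*

*(1) At local indices, $J_k\subseteq J(x^*)$, and $J_k$ contains every $j$ with $u_j^*\ne0$ or $g_j(x^*)>-\varepsilon$.*

*(2) At local indices, the conditional density $q$ of $D$ satisfies $q+|q'|\le C$ and $q(0)\ge c$.*

*(3) If $\Gamma\to\infty$, then almost surely every infinite run with an accumulation point in $U$ converges, and all its large indices are local.*

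**Proof.** Continuity gives $\{j:g_j(x^*)>-\varepsilon\}\subseteq J_k\subseteq J(x^*)$. Independence of the gradients then gives $\|u-u^*\|\le C(p+\|x-x^*\|)$. This proves (1). It also shows that $v_{i_0}\in[-C,-c]$ for some fixed index $i_0$.

Write $D=D_0-|v_{i_0}|\xi_{i_0}$, where $D_0=1+\sum_{i\ne i_0}v_i\xi_i$. Then

$$q(s)=|v_{i_0}|^{-1}E_k\,\omega\big((D_0-s)/|v_{i_0}|\big),\tag{10}$$

so $q+|q'|\le C$. Choose $c_0>0$ so small that $D_0\in[\frac12,\frac32]$ on the event $\{\xi_i\in[c_0,2c_0]\text{ for }i\ne i_0\}$. Given this event, $D$ has density at least $c$ on $[-\frac14,\frac14]$. This proves (2).

The same event shows that, with probability at least $cp$, we have $|D|\le p$ and $\xi\in[c,C]^{2m}$. In that case $r\ge c$ by (8), and $t\ge c$ by Lemma 3.2. Hence $E_k\Delta_k\ge cp$.

On the other hand, $r\le\min\{C,p/|D|\}$, so $\Pr_k(r>s)\le Cp/s$. Splitting the range of $r$ dyadically and using Lemma 3.3,

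$$E_k\|x^{k+1}-x^k\|\le CE_k[r\theta(r)]\le Cp\sum_{i\ge0}\theta(C2^{-i})\le Cp\le CE_k\Delta_k.$$

By (9) and $p_k\to0$, the steps that start in $U$ almost surely have finite total length. A run that comes close to a point of $U$ at a late index therefore stays close to it. This proves (3). ∎

The next lemma is the source of the threshold. To state it, continue $\ell$ to the left of a large fixed value by its tangent line. This does not change $\theta$ near zero, and it makes (3) valid on the whole line, apart from one possible jump of $\ell''$. The continued function satisfies

$$\theta(r)\le\theta(sr)\le s^{1/10}\theta(r)\quad(s\ge1),\qquad\theta(p)\ge cp^{1/10}\quad(p\le1).\tag{11}$$

For small $p>0$, use it to define $\tau$, $\varrho$ and $\delta$ by

$$\tau(D)=\frac{\theta(p/|D|)}D,\qquad\varrho\,\theta(\varrho)=p,\qquad\delta=\theta(\varrho).$$

Then $\tau(\delta)=1$, $\varrho\to0$ as $p\to0$, and $\delta^2\le\theta(p)\le\delta\le1$.

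**Lemma 3.5** *Let $\beta\in\mathbb C$ with $1/K\le|\beta|\le K$, and put $Y(D)=\log|1-\beta\tau(D)|$. For small $p$, the following hold with constants depending only on $K$.*

*(1) $\int_{\mathbb R}Y^2\,dD\le C\delta$. For $0<a\le\frac12$, the set $\{D:|1-\beta\tau(D)|\le a\}$ has measure at most $Ca$.*

*(2) Suppose that $q\ge0$ and $q+|q'|\le B$ on $[-\frac12,\frac12]$. Then*

$$\int_{-1/2}^{1/2}Yq\,dD\ge\big(c\,q(0)\Gamma(\varrho)-CB\big)\theta(p).$$

*If $\beta$ is real, the same integral is at most $CB(\Gamma(\varrho)+1)\theta(p)$.*

**Proof.** For $D>0$, put $s=\tau(D)$ and $\Lambda=\log(D/p)$. Then $\Lambda+\ell(\Lambda)=L-\log s$. Hence $s$ decreases from $\infty$ to $0$ as $D$ increases, and

$$|\Lambda-\log(1/\varrho)|\le|\log s|,\qquad|dD|=w(s)\frac{ds}{s^2},\qquad w(s)=\frac{e^{-\ell(\Lambda)}}{1+\ell'(\Lambda)}.$$

With $\mu(s)=\max\{s,1/s\}$, we obtain $w(s)\le\delta\mu(s)^{1/10}$. Since $\big|1-|\beta|s\big|\le|1\pm\beta s|\le1+|\beta|s$, both statements in (1) follow by integrating in $s$.

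For (2), differentiate $w$:

$$sw'(s)=\frac{e^{-\ell}}{(1+\ell')^2}\Big(\ell'+\frac{\ell''}{1+\ell'}\Big)\asymp\ell'e^{-\ell}.$$

At $s=1$, the quantity $\ell'e^{-\ell}$ equals $\psi:=\Gamma(\varrho)\theta(p)$. By (3), $|(\ell'e^{-\ell})'|\le\frac35\ell'e^{-\ell}$. Gronwall's inequality therefore gives

$$c\psi\,\mu(s)^{-3/5}\le sw'(s)\le C\psi\,\mu(s)^{3/5}.\tag{12}$$

We also have

$$\int_0^\infty\log|1-s^2|\,\frac{ds}{s^2}=\int_0^\infty\log|1-a^{-2}|\,da=0,$$

because the primitive $(a+1)\log(a+1)+(a-1)\log|a-1|-2a\log a$ tends to zero at both ends. With $s_0=\sqrt2/|\beta|$, it follows that

$$S:=\int_0^\infty\log\big|1-|\beta|^2\tau^2\big|\,dD=\int_0^\infty\log\big|1-|\beta|^2s^2\big|\,\big(w(s)-w(s_0)\big)\frac{ds}{s^2}.$$

The logarithm changes sign only at $s_0$, and $w$ is nondecreasing, so the last integrand is nonnegative. Restricting it to $[2s_0,3s_0]$ and using (12) gives $S\ge c\psi$. By (12), we also have $|w(s)-w(s_0)|\le C\psi\mu(s)^{3/5}$, which gives $S\le C\psi$.

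For $D\ge\frac12$, we have $s\le2$ and $w(s)\le2\theta(p)$. This range thus contributes $O(\theta(p))$ to $S$. Moreover,

$$Y(D)+Y(-D)=\log|1-\beta^2\tau^2|\ge\log\big|1-|\beta|^2\tau^2\big|,$$

with equality for real $\beta$. This proves (2) when $q$ is constant.

It remains to show that $\int_{-1/2}^{1/2}|DY|\,dD\le C\theta(p)$. Where $|\beta\tau|\le\frac12$, (11) gives $|DY|\le C\theta(p)|D|^{-1/10}$, which is integrable. Where $|\beta\tau|>\frac12$, we have $|D|\le2K\delta$. By (1) and the Cauchy–Schwarz inequality, this part is at most $C\delta^2\le C\theta(p)$. ∎

We now apply this estimate to the iteration. At a stationary point $x^*$, let the columns of $Z$ be an orthonormal basis of the orthogonal complement of the $\nabla g_j(x^*)$, $j\in J(x^*)$. Put

$$W=Z^T\Big(\nabla^2f(x^*)+\sum_ju_j^*\nabla^2g_j(x^*)\Big)Z.$$

Call $x^*$ *nondegenerate* if $W$ is nonsingular and $u_j^*\ne0$ whenever $g_j(x^*)=-\varepsilon$.

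Let $P(x)$ be the component of $\nabla f(x)$ orthogonal to the $\nabla g_j(x)$, $j\in J(x^*)$. Near $x^*$, we have $P=\nabla f+\sum_j\hat u_j\nabla g_j$ with least squares multipliers $\hat u(x)$. Differentiation gives

$$Z^TP'(x^*)Z=W.\tag{13}$$

At the local indices of a false point $x^*$, we consider two cases.

**Case (a).** The algorithm is the lifted one. Put $\phi_k=|y_k|$ and $\beta=1$. By (8),

$$y_{k+1}=(1-t_k\sigma_k)y_k,\qquad|y_k|\le p_k.\tag{14}$$

At every index, local or not,

$$\Pr\nolimits_k(|1-t\sigma|\le a)\le Ca\qquad(0<a\le\tfrac12).\tag{15}$$

Indeed, fix $\xi$. The event is empty if $\sigma\le0$. Otherwise $\log_2(t\sigma)$ equals $\log_2\zeta$ plus a constant modulo one, and $\log_2\zeta$ has a bounded density. In particular, almost surely $y_k\ne0$ for all $k$, and the lifted algorithm never stops.

**Case (b).** The data are $C^3$ and $x^*$ is nondegenerate. Put $\phi_k=\|P(x^k)\|$. At local indices, Lemma 3.4(1) gives $J_k=J(x^*)$, so $\phi_k\asymp p_k$. By (13), $\|P'(x)h\|\asymp p$ if $U$ is small. Choose $\beta\in\mathbb C$ with

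$$|\beta|=\|P'h\|/\|P\|,\qquad\operatorname{Re}\beta=P^TP'h/\|P\|^2,\qquad\operatorname{Im}\beta\ge0.$$

Then $|\beta|\asymp1$, and $\|P-sP'h\|=|1-s\beta|\,\|P\|$ for all real $s$.

In both cases, put $R=\log(\phi_{k+1}/\phi_k)$ and $Y=\log|1-\zeta\beta\tau(D)|$, and define the event

$$G=\big\{|D|\ge p^{1/4},\ \ |1-\zeta\beta\tau(D)|\ge p^{1/4},\ \ \xi\in[L^{-2},L^2]^{2m}\big\}.$$

**Lemma 3.6** *Let $\bar p$ be small and $k$ local. Then $\Pr_k(G^c)\le Cp^{1/4}$, and $r\le p^{3/4}$ on $G$. If the first trial step is accepted on $G$, then $|R|\le L/2$ on $G$ and*

$$E_k[R1_G]=E_kY+O(p^{1/8}),\qquad E_k[R^21_G]\le C\delta.\tag{16}$$

*If $\Gamma\to\infty$, the first trial step is accepted on $G$, and*

$$E_k[R1_G]\ge\theta(p).\tag{17}$$

**Proof.** The probability bound follows from H 3.4 and Lemmas 3.4(2) and 3.5(1).

On $G$, we have $r\le p/|D|\le p^{3/4}$, $|\tau|\le p^{-1/4}$ and $p^2\kappa^2/D^2\le Cp^{3/2}L^4$. If $t=\zeta\theta(r)$, then (8) and (11) yield

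$$t\sigma=\zeta\tau+O(p^{5/4}L^4),\qquad td=-\zeta\tau h+O(p^{3/2}L^2).$$

In case (a), apply (14). In case (b), expand $P$, with remainder $O(r^2)=O(p^{3/2})$. In both cases,

$$\phi_{k+1}/\phi_k=|1-\zeta\beta\tau|+O(p^{1/2}L^2).$$

Thus on $G$ we have $R=Y+O(p^{1/4}L^2)$ and $|Y|\le L/4+C$. By Lemma 3.5(1), $E_kY^2\le C\delta$. Hence $E_k[|Y|1_{G^c}]\le Cp^{1/8}$ by the Cauchy–Schwarz inequality. Since $\delta\ge cp^{1/10}$, (16) follows.

Now let $\Gamma\to\infty$. Lemma 3.3 gives $\theta(p^{3/4})=o(L^{-2})$, so the first trial step is accepted on $G$ by Lemma 3.2. For $|D|>\frac12$, we have $|\tau|\le4\theta(p)\to0$, so $|Y|\le C\theta(p)$. Lemma 3.5(2), applied for each value of $\zeta$, therefore gives

$$E_kY\ge(c\Gamma(\varrho)-C)\theta(p).$$

Since $p^{1/8}=o(\theta(p))$, this proves (17). ∎

**Theorem 3.7** *Suppose that H 3.1–H 3.4 hold for (6), that $\theta$ is admissible and that $\Gamma\to\infty$. Almost surely, the lifted algorithm generates an infinite sequence, and each accumulation point has the form $(x^*,0)$. The point $x^*$ is a KKT point of (1) if $\chi=1$, and an $\varepsilon$-KKT point if $\chi=0$.*

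**Proof.** The run is infinite by (14) and (15). Its accumulation points are stationary by Lemma 3.2, which forces $y=0$. We must exclude the false ones.

Fix a false point, with $U$ and $\bar p$ as above. By (15), the negative part $R^-$ satisfies $E_k(R^-)^2\le C$. Hence at local indices, after decreasing $\bar p$,

$$E_kR\ge\theta(p)-E_k[R^-1_{G^c}]\ge\theta(p)-Cp^{1/8}\ge0.$$

Fix $k_0$, and let $T$ be the first index $k\ge k_0$ that is not local. Then $\log|y_{\min(k,T)}|$, $k\ge k_0$, is a submartingale that is bounded above. It therefore has a finite limit almost surely. But $|y_k|\le p_k\to0$, so $\Pr(T=\infty)=0$.

This holds for every $k_0$. By Lemma 3.4(3), almost surely no accumulation point lies in $U$. Countably many such balls cover all false points of $\Omega$, and the theorem follows. ∎

**Theorem 3.8** *Suppose that H 3.1–H 3.4 hold, that the data are $C^3$, that $\theta$ is admissible and that $\Gamma\to\infty$. Almost surely, if Algorithm B applied directly to (1) does not stop, then all its accumulation points are stationary, and none is a nondegenerate false point.*

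**Proof.** Fix a nondegenerate false point. As in the preceding proof, it suffices to show that the event "all large indices are local" has probability zero. Let

$$V(\phi)=1/\max\{1,\log(1/\phi)\},\qquad V(0)=0.\tag{18}$$

At a local index, $\lambda=\log(1/\phi_k)$ equals $L+O(1)$. On $G$, we have $V(\phi_{k+1})=1/(\lambda-R)\ge1/\lambda+R/\lambda^2$. Since $0\le V\le1$, (11) and (17) give, for small $\bar p$,

$$E_kV(\phi_{k+1})-V(\phi_k)\ge\theta(p)/\lambda^2-Cp^{1/4}\ge p^{1/4}.$$

With $k_0$ and $T$ as before, it follows that $E\sum_{k_0\le k<T}p_k^{1/4}\le1$. So the expected number of failures of $G_k$ between $k_0$ and $T$ is finite. Almost surely, if all large indices are local, then $G_k$ occurs for all large $k$.

Now fix $k_1$. Sum the increments $R_k1_{G_k}$ from $k_1$ onward, stopping at the first nonlocal index or the first failure of $G_k$. Conditionally on the past at $k_1$, these sums form a submartingale by (17). Each sum equals $\log(\phi_i/\phi_{k_1})$ for some $i$, so the sums are bounded above and have a finite limit. If the summation never stopped, they would tend to $-\infty$, because $\phi_k\asymp p_k\to0$. Hence it stops almost surely, for every $k_1$. ∎

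## 4. The rate of convergence

This section treats positive tilts, that is, $\chi=0$. The result applies to Algorithm B on (1) or on (6). Put $\Psi(\lambda)=\int_0^\lambda e^{\ell(s)}ds$.

**Theorem 4.1** *Assume H 3.1–H 3.4, and let $\chi=0$, $\theta$ be admissible and $\Gamma\to\infty$. Consider the infinite runs that converge to a stationary point $x^*$ with $W$ positive definite and $u_j^*>0$ for all $j\in J(x^*)$. On almost every such run,*

$$\Psi\big(\log(1/\|x^k-x^*\|)\big)\asymp k\quad\text{for large }k,$$

*with constants depending on the run. Consequently,*

$$\|x^k-x^*\|\ge\exp\Big(-\big(\tfrac12+o(1)\big)\frac{(\log k)^2}{\log\log k}\Big),\tag{19}$$

*and equality holds in (19) for $\theta=\theta_1$.*

**Proof.** The argument for Lemma 3.4(1) gives $u^k\to u^*$ and, eventually, $J_k=J(x^*)$. Hence $D\ge1+c\|\eta\|$ and $\kappa\le CD$. By (8), we have $0<\sigma\le1$, $r\le p$ and $\|zN\eta\|\le C\sigma p^2$. With $s_k=t_k\sigma_k$, this gives

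$$x^{k+1}-x^k=-s_k\big(h^k+O(p_k^2)\big),\qquad0<s_k\le\theta(p_k)\to0.$$

Let $Q=ZW^{-1}Z^T$ and $\Phi_k=P(x^k)^TQP(x^k)$. Both $P(x^k)$ and $h^k$ are within $o(p_k)$ of the range of $Z$. Thus $\Phi_k\asymp p_k^2$, and (13) gives $QP'(x^*)h^k=h^k+o(p_k)$. Since $P(x^k)^Th^k=p_k^2$, we obtain

$$\Phi_{k+1}=\Phi_k-(2+o(1))s_kp_k^2.\tag{20}$$

It follows that $\|x^{k+1}-x^k\|\le C(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}})$, and so $\|x^k-x^*\|\le Cp_k$. The reverse bound holds because $P$ is $C^1$ near $x^*$ and $P(x^*)=0$.

Put $\lambda_k=-\frac12\log\Phi_k$. By (20), $\lambda_{k+1}-\lambda_k\asymp s_k$. Since $\ell'$ is bounded,

$$\Psi(\lambda_{k+1})-\Psi(\lambda_k)\asymp s_k/\theta(p_k)\le1.$$

If $k$ is large and $\xi^k\in[1,2]^{2m}$, then $\sigma\asymp1$, $r\asymp p$ and the first trial step is accepted. For these indices, $s_k\ge c\theta(p_k)$. They have positive density by the strong law of large numbers, so $\Psi(\lambda_k)\asymp k$. A bounded shift of a large argument changes $\Psi$ only by a bounded factor. This proves the first assertion.

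Finally, $\log\Psi(\lambda)=\ell(\lambda)+O(\log\lambda)$. Lemma 3.3 therefore gives $\lambda_k\log\lambda_k\le(1+o(1))(\log k)^2$, with equality for $\theta_1$. This is (19). ∎

## 5. Counterexamples and conclusions

Both counterexamples use the problem

$$\min\ \tfrac12(x+b)^2+\tfrac12y^2\quad\text{s.t.}\quad x\le0,\qquad(x,y)\in\mathbb R^2,\tag{21}$$

with small $b>0$ and $H_k=I$, the exact Hessian. Its only KKT point is $(-b,0)$. When the constraint is in the working set, $u=-(x+b)$, $p=|y|$ and $d=(z\eta,-\sigma y)$. A step $t\le1$ changes the objective by $t(1-t/2)z$, so it passes the descent test.

**Example 5.1** Apply Algorithm A of [15], with parameters $\varepsilon_0,\nu,\rho$, where $b<\varepsilon_0$ and $\rho b\le\frac14$. Let $-\frac34b\le x\le-\frac14b$, and let $y\ne0$ be small.

Its first subproblem gives $d_0=(b,-y)$, so its tilt lies in $[\min\{b^\nu,\rho\},\rho]$. Hence $\frac34\le D\le1-c$, and (8) gives $1<\sigma\le\frac43$ and $|z|\le2y^2$. Since $d\ne0$, the constraint is not dropped. The correction direction has length $|x|+o(1)>\|d\|$, so it is discarded. The unit step is accepted, and

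$$0<|y_{k+1}|\le|y_k|/3,\qquad|x_{k+1}-x_k|\le2\rho y_k^2.$$

From every starting point near $(-b/2,0)$ with $y_0\ne0$, that algorithm thus converges to an interior point at which the gradient of the objective is nonzero.

The next theorem shows that random tilts do not remove this trap unless the damping is strong enough.

**Theorem 5.2** *Let $\theta$ be admissible with $\Gamma$ bounded, let H 3.4 hold, and let $\chi\in\{0,1\}$. For every sufficiently small $b>0$, Algorithm B on (21), with $H_k=I$, converges to a nondegenerate false point with probability tending to one as $(x_0,y_0)\to(-b/2,0)$, $y_0\ne0$.*

**Proof.** Problem (21) has the form (6), so case (a) applies, with $\phi=p=|y|$. Take $b<\varepsilon$, and a ball $U$ about $(-b/2,0)$ of radius less than $b/4$. The stationary points in its closure are false and nondegenerate. For small $p$, the first trial step is feasible on $G$ and is therefore accepted. Hence (16) holds.

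We first show that, for small $b$ and $\bar p$,

$$E_kY\le-\tfrac14\theta(p)\quad\text{at local indices}.\tag{22}$$

In $U$, we have $D=1-|u|\xi_1+\chi|ux|\xi_2$ with $b/4\le|u|\le3b/4$. As $b\to0$, $D\to1$ in probability, uniformly in $U$. By (10) and H 3.4, the supremum $B$ of $q+|q'|$ on $[-\frac12,\frac12]$ also tends to zero uniformly. There are three ranges of $D$.

- For $D\ge\frac12$, we have $0<\zeta\tau\le2$, so $Y\le0$. For $D\in[\frac34,\frac54]$, we have $\theta(p)/3\le\zeta\tau\le\frac43$, so $Y\le-\theta(p)/3$.
- For $D\le-\frac12$, we have $Y\le4\theta(p)$, and the probability of this range tends to zero.
- The range $|D|\le\frac12$ contributes at most $CB(\Gamma(\varrho)+1)\theta(p)$ by Lemma 3.5(2), with $C$ independent of $b$.

Since $\Gamma$ is bounded, (22) follows. Fix such a $b$.

Next we show that $\delta/\theta(p)=o(L)$. We have $\ell'\to0$, since otherwise concavity and (4) would give $\Gamma\to\infty$. At $\Lambda=\log(1/\varrho)\le L$,

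$$\delta/\theta(p)=\exp\big(\ell(\Lambda+\ell(\Lambda))-\ell(\Lambda)\big).$$

This is at most $e$ if $\ell\ell'\le1$. Otherwise it equals $\Gamma/\ell'\le\Gamma\ell(\Lambda)=o(L)$.

Let $V$ be as in (18), and let $M_k$ be $V(|y_k|)$ plus the total length of the first $k$ steps. On $G$, we have $|R|\le L/2$, and so

$$\frac1{L-R}-\frac1L\le\frac R{L^2}+\frac{2R^2}{L^3}.$$

By Lemma 3.6, the event $G^c$ and the step length together add at most $Cp^{1/4}$ to the expected increment of $M_k$. Using (11), (16) and (22), we obtain at local indices, for small $\bar p$,

$$E_kM_{k+1}-M_k\le-\frac{\theta(p)}{4L^2}+\frac{C\delta}{L^3}+Cp^{1/8}\le0.$$

Choose $a>0$ so that $k$ is local whenever $M_k<a$ and the starting point is within $a$ of $(-b/2,0)$. Stopped on reaching $a$, the sequence $M_k$ is a nonnegative supermartingale. Hence

$$\Pr(M_k\ge a\text{ for some }k)\le V(|y_0|)/a,$$

which tends to zero with $y_0$. On the complementary event, the run stays in $U$ and has finite length. Its limit is stationary by Lemma 3.2, and is therefore a nondegenerate false point. ∎

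**Corollary 5.3** *Let $\theta$ be admissible, and suppose that $\Gamma$ has a limit in $[0,\infty]$. The conclusion of Theorem 3.7 holds on every instance satisfying H 3.1–H 3.4 if and only if this limit is $\infty$. The same is true of Theorem 3.8 on $C^3$ instances. For $\theta_\gamma$, the condition is $\gamma\ge1$.*

**Proof.** Combine Theorems 3.7, 3.8 and 5.2 with Lemma 3.3. ∎

Random tilts can thus replace the multiplier test in (2), but at a cost in speed. For positive tilts and the limits covered by Theorem 4.1, the best rate among the successful rules of Corollary 5.3 is (19). It is faster than every power of $k$ and slower than linear, so we do not propose Algorithm B as a competitor to superlinear SQP methods. We have not determined the rate for $\chi=1$, nor the outcome when $\Gamma$ is unbounded without tending to infinity.
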